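# The Price of Summation Methods for Orthogonal Series in White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function from the Sobolev ball of an orthonormal system of continuous functions is to be recovered in the uniform norm from its coefficients, observed in Gaussian white noise of level $\delta$. We compare summation methods of sufficiently high degree with the best of all methods, system by system. Under the Lipschitz condition of Mathé and Pereverzev, no method gains more than a factor of order $\log^{1/4}(1/\delta)$, and along some sequence of noise levels none gains more than $\log^{1/8}(1/\delta)$. Both orders are attained by complete systems of $C^1$-functions, the second for smoothness $\mu>1$. In these examples the loss persists when the weights depend arbitrarily on the moduli of the data, as in thresholding. Among systems whose best possible accuracy is a given power of $\delta$, we find the exact worst-case order of summation, with and without the Lipschitz condition. Without it a power of $\delta$ may be lost, even for a complete uniformly bounded system.

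*Key Words:* orthogonal series; stable summation; minimax lower bounds; uniform norm; thresholding.

## 1. INTRODUCTION

Let $\{\varphi_k\}_{k\ge1}$ be a real orthonormal system of continuous functions on $[0,1]$. The problem of stable summation [16] asks for a uniform approximation to $y=\sum_k y_k\varphi_k$ from the data
$$y_{\delta,k}=y_k+\delta\xi_k,\qquad k=1,2,\dots$$
Here the $\xi_k$ are independent standard normal variables, and $y$ is known to lie in
$$W:=\Big\{\sum_k y_k\varphi_k:\ \sum_k k^{2\mu}y_k^2\le1\Big\}.$$
We assume throughout that
$$\sup_t\sum_k k^{-2\mu}\varphi_k(t)^2<\infty. \tag{1}$$
Then $\mu>1/2$, all these series converge uniformly, and $W$ is bounded in $C[0,1]$. A *method* is a measurable map $R:\mathbb R^{\mathbb N}\to C[0,1]$. Its error and the best possible accuracy are
$$e(R,\delta):=\sup_{y\in W}\mathbf E\|y-R(y_\delta)\|_\infty,\qquad e(\delta):=\inf_R e(R,\delta).$$
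We write $L:=\log(1/\delta)$, and order relations refer to $\delta\to0$. Positive constants $c,C$ may depend on the system, on $\mu$ and on the array $a$ below.

Mathé and Pereverzev [10] studied the summation methods $T_n^a(y_\delta)=\sum_{k\le n}\alpha_k^ny_{\delta,k}\varphi_k$ of *degree* $\lambda$, which means that $|1-\alpha_k^n|\le C(k/n)^\lambda$ for $k\le n$. Partial sums and suitably tuned discretized Tikhonov regularization are examples. One of their settings is given by the growth condition
$$\|\varphi_k\|_\infty\asymp k^\beta \tag{$K^\beta$}$$
together with the Lipschitz condition that, for some $\rho\ge0$,
$$|\varphi_k(s)-\varphi_k(t)|\le Ck^\rho\|\varphi_k\|_\infty|s-t|. \tag{2}$$
For $\lambda\ge\mu>\beta+1/2$ and $n\asymp(\delta\sqrt L)^{-1/\mu}$ they proved [10, Theorem 3.1]
$$e(T_n^a,\delta)\le C(\delta\sqrt L)^\theta,\qquad \theta=1-\frac{\beta+1/2}{\mu}. \tag{3}$$
The introduction of [10] presents summation methods of high degree as order-optimal for a given system. A lower bound is quoted there only for the trigonometric system, from [17]. We ask to what extent this optimality holds in general.

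For deterministic noise with $\|\xi\|_{l_2}\le1$ it always holds, by a standard argument of optimal recovery (cf. [11]). Indeed, for $\lambda\ge\mu$ and $n\asymp\delta^{-1/\mu}$, a fixed multiple of $y-T_n^a(y_\delta)$ lies in $\{f\in W:\|f\|_2\le\delta\}$, and every function in this set is compatible with zero data. For recent results on classical systems see [14, 15]. In the Hermite case, diagonal methods can lose a power of $\delta$ when deterministic noise or smoothness is measured in a non-Hilbertian sequence norm [20].

For white noise, Donoho's theorem on one linear functional [4] implies that linear estimates of $M$ functionals are optimal in the maximum norm up to a factor $C\sqrt{\log M}$; see [7, Section 1]. Under (2), the same combination of a two-point bound and a union bound puts summation methods within a factor $C\sqrt L$ of $e(\delta)$. We know of no better general comparison for these methods. Two-point bounds of this kind for reproducing kernel spaces are used in [1]. The familiar examples in which linear shrinkage fails [5] concern non-Hilbertian balls, and there thresholding is a remedy.

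Our examples apply to a class which includes thresholding. A *generalized summation method* is a method of the form
$$R(x)=\sum_k\alpha_k(|x_1|,|x_2|,\dots)\,x_k\varphi_k, \tag{4}$$
with convergence in $L_2$. The real weights may also depend on $\delta$, $\mu$ and the system. We let $e^{\rm sum}(\delta)$ be the infimum of $e(R,\delta)$ over these methods.

**Example 1.1.** Every $T_n^a$ has the form (4), also when $n$ is chosen by a discrepancy principle or by unbiased estimation of the $L_2$-risk. So do hard, soft and block thresholding and blockwise Stein shrinkage of finitely many coefficients.

The table summarizes our results. In its last two rows $0<\theta<1-1/(2\mu)$, and no other positive exponent can occur there.

| Systems | Quantity | Exact worst-case order |
|---|---|---|
| with (2) | $e^{\rm sum}/e$, in the sense of $\limsup$ | $L^{1/4}$ |
| with (2), $\mu>1$ | $e^{\rm sum}/e$, in the sense of $\liminf$ | $L^{1/8}$ |
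| with (2) and $e(\delta)\asymp\delta^\theta$ | $e^{\rm sum}$ | $\delta^\theta L^{\theta(1-\theta)/2}$ |
| with $e(\delta)\asymp\delta^\theta$ | $e^{\rm sum}$ | $\delta^{2\mu\theta/(2\mu+1-\theta)}$ |

In Section 2 we prove a lower bound for arbitrary methods, which shows that every $T_n^a$ of degree $\lambda\ge\mu$ reaches these orders for a suitable $n$. In Sections 3 and 4 we construct complete systems on which no method (4) does better.

## 2. ARBITRARY SYSTEMS

We begin with three standard facts. For the testing inequalities in the proof see [18, Chapter 2].

**Proposition 2.1.** *Let $\sigma>0$.*

1. *For $s\ge1$ we have $0<e(\sigma)\le e(s\sigma)\le s\,e(\sigma)<\infty$.*
2. *If $y\in W$ and $\|y\|_2\le\sigma$, then $\|y\|_\infty\le7e(\sigma)$.*
3. *If $y^1,\dots,y^M\in W$ have $L_2$-norms at most $r$ and mutual uniform distances greater than $4e(\sigma)$, then $\log M<r^2/\sigma^2+2$.*

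*Proof.* A method gives a test between finitely many functions, by selecting one nearest to its output. Any test between $y$ and $-y$ has average error probability at least $\mathbf P(\xi_1>1)>1/7$. This proves assertion 2, and also $e(\sigma)>0$.

In assertion 3, each law of the data has Kullback divergence at most $r^2/(2\sigma^2)$ from the law of pure noise. By Fano's inequality, the average error probability is at least $1-(r^2/(2\sigma^2)+\log2)/\log M$. If the assertion failed, this would be at least $1/2$. Then $e(\sigma)$ would be at least a quarter of the minimal distance, a contradiction.

Finiteness in assertion 1 follows from (1). Monotonicity follows by adding independent noise to the data and averaging the output over it. Finally, the method $x\mapsto sR(x/s)$ has error at most $s\,e(R,\sigma)$ at level $s\sigma$. ∎

The next inequality is our basic lower bound. If summation has a large error, then all methods have a large error at one of a few related noise levels. Below, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ denote the Euclidean, $l_1$- and maximum norms of a vector.

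**Proposition 2.2.** *Let $T_n^a$ have degree $\lambda\ge\mu$, and put $r:=n^{-\mu}$. With $D:=n$ we have*
$$e(T_n^a,\delta)\le C\Big(e(r)+\frac\delta r\sum_{i\ge0:\ 4^i\le D}2^i\,e(2^{-i}r)\Big). \tag{5}$$
*If the system obeys (2), then (5) also holds with $D:=1+\log n$.*

*Proof.* Let $y\in W$, and let $f$ be the error of $T_n^a$ on exact data. Its coefficients satisfy $|f_k|\le C\min\{1,(k/n)^\mu\}|y_k|$. Hence $f/C\in W$ and $\|f/C\|_2\le r$, and Proposition 2.1 gives $\|f\|_\infty\le7Ce(r)$.

The weights are bounded. By the contraction principle [9, Chapter 4], the expected noise term is therefore at most $C\delta\Gamma$, where
$$\Gamma:=\mathbf E\sup_t|\langle\xi,\Phi(t)\rangle|,\qquad \Phi(t):=(\varphi_1(t),\dots,\varphi_n(t)).$$
We identify $x\in\mathbb R^n$ with the function $\langle x,\Phi(\cdot)\rangle$. It belongs to $W$ if $|x|\le r$.

Put
$$b_i:=e(2^{-i}r)/r,\qquad \varepsilon_0:=7b_0,\qquad \varepsilon_{i+1}:=\max\{\varepsilon_i/4,\ 128b_i\}.$$
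We claim that $\Phi([0,1])$ is covered by at most $\exp(4^i)$ Euclidean balls of radius $\varepsilon_i$. For $i=0$ the ball centered at $0$ suffices, by assertion 2 of Proposition 2.1 applied to $r\Phi(t)/|\Phi(t)|$.

Suppose the claim holds for $i$. If $\varepsilon_i\le128b_i$, we keep the centers. Otherwise consider one of the balls, with center $z$, and points $\Phi(t_1),\dots,\Phi(t_M)$ in it with mutual distances at least $\varepsilon_i/4$. The functions $y^p:=r(\Phi(t_p)-z)/\varepsilon_i$ lie in $W$ and have $L_2$-norm at most $r$. For $p\ne q$,
$$2\|y^p-y^q\|_\infty\ge(y^p-y^q)(t_p)-(y^p-y^q)(t_q)=\frac r{\varepsilon_i}|\Phi(t_p)-\Phi(t_q)|^2\ge\frac{r\varepsilon_i}{16}>8e(2^{-i}r).$$
Proposition 2.1 gives $\log M<4^i+2\le3\cdot4^i$. A maximal family of such points is an $\varepsilon_i/4$-net for the part of $\Phi([0,1])$ in the ball. This proves the claim for $i+1$.

Let $\pi_i(t)$ be a center within distance $\varepsilon_i$ of $\Phi(t)$, with $\pi_0=0$. Let $I$ be the largest integer with $4^I\le D$. Recall that $\mathbf E\max_{p\le N}|\langle\xi,z_p\rangle|\le\sqrt{2\log(2N)}\max_p|z_p|$. Thus
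$$\mathbf E\sup_t|\langle\xi,\pi_i(t)-\pi_{i-1}(t)\rangle|\le C2^i(\varepsilon_i+\varepsilon_{i-1}).$$
For $D=n$, the remainder $\Phi(t)-\pi_I(t)$ contributes at most $\varepsilon_I\mathbf E|\xi|\le\varepsilon_I\sqrt D$.

Under (2), $|\varphi_k|\ge\|\varphi_k\|_\infty/2$ on an interval of length $ck^{-\rho}$, so $\|\varphi_k\|_\infty\le Ck^{\rho/2}$. Every $g\in\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$ has coefficients bounded by $\|g\|_\infty$, and hence Lipschitz constant at most $Cn^{1+3\rho/2}\|g\|_\infty$. At the cost of a factor $2$, the supremum in $\Gamma$ may then be taken over a grid of at most $Cn^{1+3\rho/2}$ points. On this grid the remainder contributes at most $C\varepsilon_I\sqrt D$, with $D=1+\log n$.

In both cases $\Gamma\le CS$, where $S:=\sum_{i\le I}2^i\varepsilon_i$. The recursion gives
$$S\le7b_0+\frac S2+256\sum_{i<I}2^ib_i,$$
and (5) follows. ∎

We can now bound what any method may gain over summation.

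**Theorem 2.1.** *Assume (1), and let $T_n^a$ have degree $\lambda\ge\mu$. In assertions 1–3 assume (2) as well.*

1. *For $n\asymp(\delta L^{1/4})^{-1/\mu}$ we have $e(\delta)\ge cL^{-1/4}e(T_n^a,\delta)$.*
2. *Along some sequence $\delta\to0$ we have $e(\delta)\ge cL^{-1/8}\inf_ne(T_n^a,\delta)$.*
3. *If $e(\delta)\le C\delta^\theta$ with $0<\theta<1$, then $n\asymp(\delta L^{(1-\theta)/2})^{-1/\mu}$ gives*
$$e(T_n^a,\delta)\le C\delta^\theta L^{\theta(1-\theta)/2}.$$
4. *If $e(\delta)\le C\delta^\theta$ with $0<\theta<1$, then, without (2), $n\asymp\delta^{-2/(2\mu+1-\theta)}$ gives*
$$e(T_n^a,\delta)\le C\delta^{2\mu\theta/(2\mu+1-\theta)}.$$

*Proof.* In assertion 1 we have $r\asymp\delta L^{1/4}$ and $D\asymp L$. Proposition 2.1 gives
$$e(r)\le CL^{1/4}e(\delta),\qquad \frac{2^i\delta}r\,e(2^{-i}r)\le\Big(1+\frac{2^i\delta}r\Big)e(\delta).$$
So (5) is at most $C(L^{1/4}+\log L+\delta\sqrt L/r)\,e(\delta)\le CL^{1/4}e(\delta)$.

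In assertions 3 and 4, (5) is at most $C(r^\theta+\delta r^{\theta-1}D^{(1-\theta)/2})$. The stated choices of $n$ give $r\asymp\delta D^{(1-\theta)/2}$, and the bound becomes $Cr^\theta$.

For assertion 2 we look for noise levels near which $e$ is dominated by a power function. By Proposition 2.1, $F(x):=\log e(\exp(-x))$ is nonincreasing and $1$-Lipschitz on $\mathbb R$. For large $X$, let $x_0$ maximize $F(x)-(x-2X)^2/X$. Comparison with $x=2X$ shows that $X\le x_0\le3X$. With $\vartheta:=2(2X-x_0)/X$, maximality means
$$F(x_0+h)\le F(x_0)-\vartheta h+h^2/X,\qquad h\in\mathbb R.$$
Letting $h\to0$ from both sides shows that $0\le\vartheta\le1$. Put $\delta:=\exp(-x_0)$, so that $L=x_0$. For large $X$ we obtain
$$e(s\delta)\le2s^\vartheta e(\delta),\qquad 1/L\le s\le L. \tag{6}$$
Take $n:=\lceil(\delta L^{(1-\vartheta)/2})^{-1/\mu}\rceil$. Then (6) applies to all terms of (5). With $I$ as above and $C$ independent of $\vartheta$,
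$$e(T_n^a,\delta)\le Ce(\delta)\,L^{\vartheta(1-\vartheta)/2}\sum_{i=0}^I2^{-(I-i)(1-\vartheta)}.$$
If $\vartheta\le3/4$, the sum is bounded and the exponent of $L$ is at most $1/8$. If $\vartheta>3/4$, the sum is at most $C\log L$ and the exponent is at most $3/32$. Letting $X\to\infty$ completes the proof. ∎

We also need a lower bound whose order is the same for all systems.

**Proposition 2.3.** *Every system with (1) satisfies $e(\delta)\ge c(\delta\sqrt L)^{1-1/(2\mu)}$.*

*Proof.* We select points as in the Dvoretzky–Rogers lemma. For an orthogonal projection $P$ in $\mathbb R^n$ we have $\int_0^1|P\Phi(t)|^2dt=\operatorname{rank}P$. So there are $t_1,\dots,t_M$, $M=\lfloor n/2\rfloor$, such that each $\Phi(t_p)$ has distance at least $\sqrt{n/2}$ from the span of its predecessors. Let $u_p$ be the corresponding Gram–Schmidt vectors, and put $y^p:=ru_p$ with $r=n^{-\mu}$. For $p<q$ we have $(y^p-y^q)(t_p)\ge r\sqrt{n/2}$.

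Choose the least $n$ with $r^2\le\delta^2L/(2\mu)$. Then $\log M\sim L/\mu$, so $\log M\ge r^2/\delta^2+2$ for small $\delta$. Proposition 2.1 forces $4e(\delta)\ge r\sqrt{n/2}$. ∎

*Remark 2.1.* Together with (3), this shows that summation is order-optimal for every uniformly bounded system with (2). It also shows that $e(\delta)\asymp\delta^\theta$ requires $\theta<1-1/(2\mu)$.

*Remark 2.2.* The proofs of (5) and of assertion 1 of Theorem 2.1 apply unchanged to a centered ellipsoid in $\mathbb R^d$, with the maximum of the moduli of $M$ linear functionals as loss and $D=1+\log M$. Thus projection onto the semi-axes of length at least $\delta D^{1/4}$ is minimax up to $CD^{1/4}$, with an absolute constant.

*Remark 2.3.* The use of local packings with Fano's inequality is classical; see [19]. Pathak and Zhivotovskiy [13, Section 5] bound the Gaussian width of a symmetric convex set by Euclidean minimax risks over that set. In (5) the width belongs to the set of point evaluations, while the risks are uniform risks over $W$.

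## 3. LIPSCHITZ SYSTEMS FROM CLASS $(K^\beta)$

In our examples the uniform norm on a dyadic block has two main parts. One is a single functional with a large weight. The other involves many functionals with a smaller weight. These parts call for different truncation levels, and a method (4) cannot treat them separately.

Fix $\beta\ge0$ and $\mu>\beta+1/2$, and let $\theta$ be as in (3). For $j\ge1$, *block* $j$ consists of the indices $2^j<k\le2^{j+1}$. Put
$$r_j:=2^{-j\mu},\qquad A_j:=2^{j(\beta+1/2)}=r_j^{\theta-1}.$$
The coefficients of $y\in W$ in block $j$ form a vector $x$ with $|x|\le r_j$. Conversely, every such vector with $|x|\le2^{-\mu}r_j$ defines an element of $W$.

Each block has three parameters: a power of two $1\le m_j\le2^{j-1}$, a number $1\le\tau_j\le\sqrt{m_j}$, and $\chi_j\in\{0,1\}$. Split the block into $m_j$ consecutive groups of equal size. Let $G_jx\in\mathbb R^{m_j}$ be the vector of group sums of $x$, multiplied by $(m_j2^{-j})^{1/2}$, so that $G_jG_j^*$ is the identity. Define
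$$Q_j(z):=\max\{\langle u,z\rangle:\ |u|_\infty\le1,\ |u|\le\tau_j\},$$
$$p_j(x):=\frac{A_j}{\sqrt{m_j}}\Big(\chi_j\Big|\sum_i(G_jx)_i\Big|+Q_j(G_jx)\Big).$$
Then $p_j(x)\le2A_j|x|$, and $p_j$ equals $(1+\chi_j)2^{j\beta}$ on every coordinate vector.

Let $H_j$ be the orthogonal Walsh–Paley matrix of order $2^j$. Its entries are $\pm2^{-j/2}$, and its first $m_j$ rows span the vectors which are constant on each group.

**Proposition 3.1.** *For any choice of the parameters there is a complete orthonormal system of $C^1$-functions from class $(K^\beta)$ such that, for all $j\ge1$ and all $x$,*
$$c\,p_j(x)\le\Big\|\sum_{2^j<k\le2^{j+1}}x_k\varphi_k\Big\|_\infty\le C\big(p_j(x)+2^{j/2}|H_jx|_\infty\big). \tag{7}$$
*If $m_j\le j$ for all $j$, the system can be chosen to obey (2), with $\rho$ depending only on $\beta$.*

*Proof.* Let $\{1\}\cup\{\psi_{j,i}:j\ge0,\ 1\le i\le2^j\}$ be a periodized Daubechies basis of class $C^1$ [3, Section 9.3]. It is a complete orthonormal system in $L_2[0,1]$. Since the wavelet has compact support, $w=\sum_id_i\psi_{j,i}$ satisfies
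$$\|w\|_\infty\le C2^{j/2}|d|_\infty,\qquad \|w'\|_\infty\le C2^{3j/2}|d|_\infty,\qquad\text{and}\quad \|\psi_{j,i}\|_1\le C2^{-j/2}. \tag{8}$$

The value $p_j(x)$ depends only on the first $m_j$ coordinates of $H_jx$. It therefore defines a norm $q_j$ on $E_j:=\operatorname{span}\{\psi_{j,i}:i\le m_j\}$. Put $M_j:=5^{m_j}$. A $1/2$-net of the dual unit ball, with repetitions if necessary, gives $u_1,\dots,u_{M_j}\in E_j$ such that
$$q_j(w)/2\le\max_i|\langle u_i,w\rangle|\le q_j(w)\quad(w\in E_j),\qquad \|u_i\|_2\le2A_j.$$

Choose strictly increasing integers $l_j>j$ with $2^{l_j/2}\ge4M_jA_j$. Let $F_j$ be spanned by the last $M_j$ wavelets of level $l_j$. The spaces $E_j$ use only first halves of levels and the spaces $F_j$ only second halves, so all these spaces are mutually orthogonal. Define $B_j:E_j\to F_j$ by giving $B_jw$ the wavelet coefficients $2^{-l_j/2}\langle u_i,w\rangle$. Then $\|B_j\|\le\frac12M_j^{-1/2}$.

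On $E_j\oplus F_j$ we use the dilation of Halmos [6],
$$U:=\begin{pmatrix}(\mathrm{Id}-B_j^*B_j)^{1/2}&-B_j^*\\ B_j&(\mathrm{Id}-B_jB_j^*)^{1/2}\end{pmatrix}.$$
It is orthogonal, and $\|U-\mathrm{Id}\|\le2\|B_j\|\le M_j^{-1/2}$ on this space. Let $U$ fix all remaining basis functions. Put $\varphi_1:=1$ and $\varphi_2:=\psi_{0,0}$, and define block $j$ by
$$\sum_{2^j<k\le2^{j+1}}x_k\varphi_k:=Uw,\qquad w:=\sum_id_i\psi_{j,i},\quad d:=H_jx.$$
Mixing a level by the Walsh matrix is the device of Ciesielski [2]. The resulting system is complete and orthonormal, and each member is a finite combination of basis functions.

Let $w_E$ be the component of $w$ in $E_j$. If $j=l_{j'}$ for some $j'$, let $w_F$ be its component in $F_{j'}$, and otherwise let $w_F=0$. Their $L_2$-norms are at most $\sqrt{M_j}\,|d|_\infty$ and $\sqrt{M_{j'}}\,|d|_\infty$, respectively. Hence
$$Uw=w+B_jw_E+h,\qquad \|h\|_2\le2|d|_\infty,$$
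where $h$ involves only levels up to $j$.

By (8), $\|w+h\|_\infty\le C2^{j/2}|d|_\infty$ and $\|B_jw_E\|_\infty\le Cp_j(x)$. This is the upper bound in (7). Some wavelet coefficient of $Uw$ at level $l_j$ has modulus at least $2^{-l_j/2}p_j(x)/2$, so the $L_1$-bound in (8) gives the lower bound. Applying (7) to coordinate vectors gives $(K^\beta)$.

If $m_j\le j$, we may take $l_j=\Lambda j$ for a large integer $\Lambda=\Lambda(\beta)$. Then (8) gives $\|\varphi_k'\|_\infty\le Ck^{3\Lambda/2}$. Since $\|\varphi_k\|_\infty\ge1$, condition (2) follows. ∎

The next proposition shows that, on a block with $\chi_j=1$, summation suffers as if the noise level were $\tau_j\delta$. We write $s_j:=r_j/\sqrt{m_j}$.

**Proposition 3.2.** *The systems of Proposition 3.1 have the following properties.*

1. Arbitrary methods:
$$e(\delta)\le C(\delta\sqrt L)^{1-1/(2\mu)}+C\sum_{j\ge1}A_j\big(\chi_j\min\{r_j,\delta\}+\tau_j\min\{s_j,\delta\}\big). \tag{9}$$
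2. Generalized summation: *for every $j$ with $\chi_j=1$ and $3\le\tau_j\le\sqrt{m_j}/2$,*
$$e^{\rm sum}(\delta)\ge cA_j\min\{r_j,\tau_j\delta\}. \tag{10}$$

*Proof.* We drop the index $j$ where possible and put $v:=m^{-1/2}(1,\dots,1)\in\mathbb R^m$.

For assertion 1 we use a minimum distance estimate, in the spirit of [8]. By (7), the uniform norm on block $j$ is bounded by a multiple of the sum of the seminorms
$$N_1(x)=\chi A|\langle v,Gx\rangle|,\qquad N_2(x)=A\tau m^{-1/2}|Gx|,\qquad N_3(x)=2^{j/2}|Hx|_\infty.$$
Their maxima on the ball $|x|\le r_j$ are $\chi Ar_j$, $A\tau s_j$ and $2^{j/2}r_j$. The numbers $\delta\,\mathbf EN_i(\xi)$ are at most $\chi A\delta$, $A\tau\delta$ and $C2^{j/2}\delta\sqrt j$.

Let $N$ be the sum of those $N_i$ for which $\delta\,\mathbf EN_i(\xi)$ is smaller than the maximum on the ball. Given the data $x+\delta\xi$ of the block, let $\hat x$ be the shortest minimizer of $N(x+\delta\xi-\hat x)$ over the ball. Then $N(x-\hat x)\le2\delta N(\xi)$ and $|x-\hat x|\le2r_j$. The expected uniform error on the block is thus at most a multiple of
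$$A\big(\chi\min\{r_j,\delta\}+\tau\min\{s_j,\delta\}\big)+2^{j/2}\min\{r_j,\delta\sqrt j\}.$$
The estimated blocks have uniform norms at most $Cr_j^\theta$, so their sum is continuous. We estimate $y_1$ and $y_2$ by the data, at cost $C\delta$. Summing over $j$, and splitting the sum of the last terms at $r_j\asymp\delta\sqrt L$, gives (9).

For assertion 2, let $R$ have the form (4). Put $\gamma:=\min\{2^{-\mu}r_j,\tau\delta/2\}$. Let $y\in W$ have coefficients $\gamma G^*v$ in block $j$ and zero elsewhere. Let $\hat x$ be the coefficient vector of the output of $R$ in this block, and put $Z:=G\hat x$.

Reversing the signs of all data outside block $j$ preserves the law of the data. It leaves $\hat x$ unchanged and reverses all other coefficients of the output. Averaging the two outputs and using (7), we get
$$\mathbf E\|y-R(y_\delta)\|_\infty\ge\frac{cA}{\sqrt m}\,\mathbf E\Big(\Big|\gamma\sqrt m-\sum_iZ_i\Big|+Q(\gamma v-Z)\Big). \tag{11}$$

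We next show that the event $\Omega:=\{\sum_iZ_i>Q(Z)\}$ is unlikely. By duality, each $z$ can be written as $z'+z''$ with $|z'|_1+\tau|z''|=Q(z)$. For independent uniform signs $\eta_i$, Hoeffding's inequality gives
$$\mathbf P\Big(\sum_i\eta_iz_i>Q(z)\Big)\le\mathbf P\Big(\sum_i\eta_iz_i''>\tau|z''|\Big)\le\exp(-\tau^2/2).$$
This is the elementary half of Montgomery-Smith's estimate [12]. Under the law $\mathbf P_0$ of pure noise, the signs of whole groups may be reversed freely. By (4), $Z$ then has the same law as $(\eta_iZ_i)_i$. Since $Q$ does not depend on signs, $\mathbf P_0(\Omega)\le\exp(-\tau^2/2)$.

The density of the law $\mathbf P_y$ of $y_\delta$ with respect to $\mathbf P_0$ has second moment $\exp(\gamma^2/\delta^2)$. By the Cauchy–Schwarz inequality,
$$\mathbf P_y(\Omega)\le\exp\Big(-\frac{\tau^2}4+\frac{\gamma^2}{2\delta^2}\Big)\le\exp(-\tau^2/8)<\frac12.$$
Outside $\Omega$, the quantity under the expectation on the right of (11) is at least
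$$\gamma\sqrt m-\sum_iZ_i+Q(Z)-Q(\gamma v)\ge\gamma(\sqrt m-\tau)\ge\gamma\sqrt m/2.$$
Hence $e(R,\delta)\ge cA\gamma$, which is (10). ∎

Three choices of the parameters give our examples under (2).

**Theorem 3.1.** *Let $\beta>0$, $\mu>\beta+1/2$ and $\theta=1-(\beta+1/2)/\mu$. Each of the following holds for some complete orthonormal system of $C^1$-functions from class $(K^\beta)$ which obeys (2) with some $\rho=\rho(\beta)$.*

1. Largest loss: *along a sequence $\delta\to0$,*
$$e^{\rm sum}(\delta)\ge cL^{1/4}e(\delta).$$
2. Loss at all noise levels:
$$e(\delta)\asymp\delta^\theta,\qquad e^{\rm sum}(\delta)\asymp\delta^\theta L^{\theta(1-\theta)/2}.$$
*In particular, $e^{\rm sum}(\delta)\asymp L^{1/8}e(\delta)$ if $\mu=2\beta+1$.*
3. Sharpness of (3) among all methods: $e(\delta)\asymp(\delta\sqrt L)^\theta$.

*Proof.* Let $m_j$ be the largest power of two not exceeding $j$. Since $\beta>0$, the first term in (9) is smaller than $\delta^\theta$ by a power of $\delta$, and it is negligible below.

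*Assertion 1.* Take $(\chi_j,\tau_j)=(1,j^{1/4})$ if $j$ is a power of two, and $(\chi_j,\tau_j)=(0,1)$ otherwise. Let $j$ be a large power of two and put $\delta:=r_j/\tau_j$. Then $L\asymp j$ and
$$A_j\delta=r_j^\theta j^{-1/4}\asymp\delta^\theta L^{-(1-\theta)/4}.$$
By (10), $e^{\rm sum}(\delta)\ge cj^{1/4}A_j\delta$. It remains to bound the sum in (9) by $CA_j\delta$.

Block $j$ contributes $2A_j\delta$, because $\tau_js_j=\delta$. The blocks whose index is a smaller power of two contribute at most $Cj^{1/4}A_{j/2}\delta$. Those whose index is a larger power of two contribute at most $Cr_j^{2\theta}$. Both amounts are $o(A_j\delta)$.

The other blocks contribute at most $\sum_iA_i\min\{s_i,\delta\}$. Splitting at $r_i\asymp\delta\sqrt L$ bounds this by
$$C\delta(\delta\sqrt L)^{\theta-1}=C\delta^\theta L^{-(1-\theta)/2}=o(A_j\delta).$$

*Assertion 2.* Take $\chi_j=1$ and $\tau_j=m_j^{(1-\theta)/2}$ for all $j$. Then $A_j\tau_j=s_j^{\theta-1}$. Both $r_j$ and $s_j$ decrease by a factor of at least $2^\mu$ at each step. So the sum in (9) is
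$$\sum_jr_j^{\theta-1}\min\{r_j,\delta\}+\sum_js_j^{\theta-1}\min\{s_j,\delta\}\le C\delta^\theta. \tag{12}$$
Conversely, take the first $j$ with $r_j\le\delta$. By (7), the function with coefficients $2^{-\mu}r_jG_j^*v$ in block $j$ has uniform norm at least $cr_j^\theta$. Proposition 2.1 gives $e(\delta)\ge c\delta^\theta$.

Estimate (10) applies to all large $j$. Choosing $r_j\asymp\delta L^{(1-\theta)/2}\asymp\tau_j\delta$ gives
$$e^{\rm sum}(\delta)\ge cr_j^\theta\asymp\delta^\theta L^{\theta(1-\theta)/2}.$$
The matching upper bound is assertion 3 of Theorem 2.1.

*Assertion 3.* Take $\chi_j=0$ and $\tau_j=\sqrt{m_j}$, so that $Q_j=|\cdot|_1$. Choose $j$ with $r_j\asymp\delta\sqrt L$, and put $m:=m_j$ and $\gamma:=\min\{2^{-\mu}r_j,\delta\sqrt m/4\}$.

By the Varshamov–Gilbert bound there are at least $\exp(m/8)$ vectors $\eta\in\{\pm1\}^m$, any two of which differ in at least $m/4$ places. The functions with coefficients $\gamma m^{-1/2}G_j^*\eta$ in block $j$ lie in $W$ and have $L_2$-norm $\gamma$. By (7), their mutual uniform distances are at least $cA_j\gamma$. For $m\ge32$ we have $m/8\ge\gamma^2/\delta^2+2$. Proposition 2.1 then gives $e(\delta)\ge cA_j\gamma\asymp(\delta\sqrt L)^\theta$. The upper bound is (3). ∎

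*Remark 3.1.* Assertion 3 shows that (3) cannot be improved over the whole class, with $\rho$ unrestricted. For the system in assertion 2, the best method, the best summation method and the bound (3) have three different orders:
$$\delta^\theta,\qquad \delta^\theta L^{\theta(1-\theta)/2},\qquad \delta^\theta L^{\theta/2}.$$
As $\beta$ varies, $\theta$ runs through the whole interval $(0,1-1/(2\mu))$ permitted by Remark 2.1.

## 4. SYSTEMS WITHOUT THE LIPSCHITZ CONDITION

In Section 3 the number of groups in a block was kept logarithmic in order to ensure (2). When it is proportional to the length of the block, the loss becomes a power of $\delta$.

**Theorem 4.1.** *Let $\beta\ge0$, $\mu>\beta+1/2$ and $\theta=1-(\beta+1/2)/\mu$. There is a complete orthonormal system of $C^1$-functions from class $(K^\beta)$ with the following properties.*

1. *If $\beta>0$, then*
$$e(\delta)\asymp\delta^\theta,\qquad e^{\rm sum}(\delta)\asymp\delta^{2\mu\theta/(2\mu+1-\theta)}.$$
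2. *If $\beta=0$, so that the system is uniformly bounded, then*
$$e(\delta)\asymp(\delta\sqrt L)^\theta,\qquad e^{\rm sum}(\delta)\ge c\,\delta^{2\mu\theta/(2\mu+1-\theta)}.$$

*Proof.* Apply Proposition 3.1 with $m_j=2^{j-1}$, $\chi_j=1$ and $\tau_j=m_j^{(1-\theta)/2}$. Estimate (12) remains valid, so (9) gives
$$e(\delta)\le C\delta^\theta+C(\delta\sqrt L)^{1-1/(2\mu)}.$$
For $\beta>0$ the matching lower bound follows as in assertion 2 of Theorem 3.1. For $\beta=0$ it is Proposition 2.3.

Now choose $j$ with $2^j\asymp\delta^{-2/(2\mu+1-\theta)}$. Then $r_j\asymp\tau_j\delta$, and (10) gives
$$e^{\rm sum}(\delta)\ge cr_j^\theta\asymp\delta^{2\mu\theta/(2\mu+1-\theta)}.$$
For $\beta>0$, assertion 4 of Theorem 2.1 gives the reverse inequality. ∎

*Remark 4.1.* Since $2\mu\theta/(2\mu+1-\theta)<\theta$, condition (2) cannot be omitted from the white noise part of [10, Theorem 3.1], for any $\beta\ge0$. The uniformly bounded system above admits the same order of accuracy as the trigonometric system, yet every method (4) misses that order by a power of $\delta$.

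*Remark 4.2.* Our lower bounds for $e^{\rm sum}$ do not cover weights which depend on the signs of the data, as they may under Lepskii's principle in the uniform norm. Some restriction is needed: for a complete system, unrestricted data-dependent weights reproduce every method almost surely.
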